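\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\TV}{d_{\rm TV}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dens}{dens}

\title{The sharp degree at which the signature of a random stream sees its $p$-th moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Take two random walks of length $L$ in $\R^d$ whose increment laws first differ in a moment of order $p\ge3$. The lead-lag signature of degree $p$ tells them apart. Under mild regularity assumptions, we prove that the time-augmented signature has a sharp transition at degree $\frac{p-2}{p-1}\log_{d+1}L$. Below it no classifier asymptotically beats a coin toss, and above it the error tends to zero. The reason is a sampling theorem: a signature with $K$ coordinates resolves a random walk into $K L^{o(1)}$ time windows, no more and no fewer.
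\end{abstract}

\section{Introduction}
Ni \cite{Ni} showed that the $p$-th power sum of the increments of a stream is a linear functional of its lead-lag signature \cite{FHL} of degree $p$, and used these features to separate random walks with equal means and covariances. The usual alternative to the lead-lag transformation is to add time as a coordinate. The full signature then determines the stream, so the question is how much statistical information survives truncation.

We answer it for random walks. Let $L$ be the length of the walk, let $m$ be the degree of truncation, and put $K=(d+1)^m$, which is the number of features up to a constant. We establish three facts.
\begin{enumerate}
\item The signature forgets time scales below $L/K$. It is asymptotically no better for testing than a bounded number of statistics from each of $KL^{\varepsilon}$ blocks (Theorem \ref{forget}).
\item It retains time scales above $L/K$. Two typical streams with the same signature agree everywhere at resolution $L^{1+\varepsilon}/K$ (Theorem \ref{retain}).
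\item A difference in the $p$-th moment is invisible if $K\le L^{\frac{p-2}{p-1}-\varepsilon}$, and is detected with vanishing error if $K\ge L^{\frac{p-2}{p-1}+\varepsilon}$.
\end{enumerate}
The third fact is our main result, Theorem \ref{main}. Thus skewness costs $L^{1/2+o(1)}$ features and kurtosis $L^{2/3+o(1)}$, where the lead-lag signature needs a bounded number. As $p$ grows, the dimension reduction disappears.

At a fixed degree, the rescaled signature of a random walk has a universal limit \cite{BFH}. There are local limit theorems on a fixed nilpotent group \cite{Hough,BB}, and total variation invariance principles for polynomials of independent variables \cite{BC}. Here the dimension of the group is a power of $L$. In the other direction, \cite{LX,CL} reconstruct regular paths from their signatures, with errors that decay polynomially in the degree. We need a resolution that is exponentially fine in the degree, with the exact base. Borrowed techniques are credited where they are used.

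\section{Notation and Preliminaries}
\subsection{Signatures}
Put $a=d+1$. Words are written in the letters $0,1,\dots,d$. A word $u$ has length $|u|$ and \emph{weight} $[u]$, where the letter $0$ weighs $1$ and every other letter weighs $1/2$. Let $\cT_m$ be the tensor algebra on $e_0,\dots,e_d$ truncated at degree $m$. We write $\alpha^u$ for the coefficient of $e_u$ in $\alpha$, and $\cP_m$ for the dual of $\cT_m$.

Given increments $x_i\in\R^d$, let $X$ interpolate their partial sums linearly. Let $G_t$ be the signature of $s\mapsto(s,X_s)$ on $[0,t]$. Thus, for integers $n$ and real $s,t$,
\[
G_n=\exp(e_0+x_1)\cdots\exp(e_0+x_n),\qquad S_{s,t}:=G_s^{-1}G_t .
\]
For $f\in\cP_m$ put $D_wf(\alpha)=f(\alpha e_w)$, $f_w(t)=D_wf(G_t)$ and $f(t)=f(G_t)$. Chen's identity gives the Taylor formula
\begin{equation}\label{taylor}
f_w(t)=\sum_u S_{s,t}^u\,f_{uw}(s).
\end{equation}
On group-like elements, $\cP_m\cP_n\subset\cP_{m+n}$ by the shuffle identity, and the $D_j$ are left-invariant vector fields. Also, $\int_0^Lf(t)\,dt$ is a linear functional of $G_L$ of degree $m+1$. See \cite{LCL} for these facts.

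\begin{lemma}\label{bar}
Let $g$ be group-like, and let $\bar g$ be the exponential of the part of $\log g$ of degree at most $r$. If $|g^u|\le T^{[u]}$ for $|u|\le r$, then $|\bar g^u|\le(CT)^{[u]}$ for all $u$, where $C=C(d)$. If $|g^u|\le T^{[u]}$ for all $u$, then $\xi=\log(g\bar g^{-1})$ involves only words longer than $r$, and $\sum_u(CT)^{-[u]}|\xi^u|\le1$. The same holds for $\log(\bar g^{-1}g)$.
\end{lemma}
\begin{proof}
The norm $\sum_u(CT)^{-[u]}|\alpha^u|$ is submultiplicative and decreases under truncation. For large $C$, the part of $g-1$ covered by the hypothesis has norm at most $1/10$. Now use the power series of $\exp$ and $\log$.
\end{proof}

\subsection{Random streams}
\begin{definition}
A law on $\R^d$ is admissible if it has mean zero, identity covariance and $\E e^{c|x|}<\infty$, and dominates $c$ times Lebesgue measure on some ball, for some $c>0$.
\end{definition}
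Any other mean and nondegenerate covariance reduce to these by an invertible linear map of $(t,X_t)$, which acts invertibly on truncated signatures.

Fix admissible laws $\mu,\nu$. A \emph{random stream} has independent increments, each with a prescribed law that is $\mu$, $\nu$ or standard Gaussian. We extend it to all of $\Z$ when convenient. Throughout, $L$ is large and $\ell=\log L$. A quantity is \emph{negligible} if it is $O(L^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Constants may depend on $d,\mu,\nu$ and on parameters declared fixed.

\begin{lemma}\label{holder}
There is a random $R\ge1$, whose $L^k$ norm for $k=\ell^2$ is at most $\ell^C$, such that $|S_{s,t}^u|\le(R|t-s|)^{[u]}$ for all words $u$ and all $s,t\in[-L^3,L^3]$.
\end{lemma}
\begin{proof}
By Burkholder's inequality, the increment and area of $X$ on an integer interval of length $T$ have $L^k$ norms at most $k^C\sqrt T$ and $k^CT$. For $k=\ell^2$, maximizing over the intervals costs a constant factor. This bounds the $\frac12$-H\"older rough path norm $\rho$ of $X$, and hence that of $(t/\sqrt T,X_t)$ on any interval of length $T$. By Lyons's extension theorem \cite[Theorem 3.7]{LCL}, level $j$ of the latter path is at most $(C(1+\rho)\sqrt T)^j$. For $t<s$, note that inversion reverses words, up to sign.
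\end{proof}

In particular $R\le\ell^C$ w.o.p. We fix a power of two $M$ comparable to a sufficiently large power of $\ell$. Then w.o.p.\ $16R\le M$ and
\begin{equation}\label{M}
\sum_{u\ne\emptyset}(R/M)^{[u]}\le\tfrac12 .
\end{equation}

\section{Linear functionals along a random stream}
We show that no functional of degree $m$ can vary on a time scale much shorter than $a^{-m}$ times the length of the stream. We start with a single functional. Put $|f|_T=\max_uT^{[u]}|f(e_u)|$.

\begin{lemma}\label{ac1}
Fix $c>0$. Let $1\le n\le\ell^{2/3}$, and let $T$ be an integer with $L^c\le T\le L^3/n$. For each $f\in\cP_n$ there is $i\in\{0,\dots,n\}$ such that $|f(iT)|\ge\ell^{-Cn}|f|_T$ with probability at least $1/2$. The constant $C$ does not depend on $c$.
\end{lemma}
\begin{proof}
Rescale time by $T$ and space by $\sqrt T$, so that $|f|_T$ becomes the largest coefficient of $f$ in absolute value. Normalize it to $1$.

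First take Gaussian increments. Put $A_0=\E G_T-1$ and $A_j=\E[G_T^jG_T]$ for $j\ge1$. Then $A_j-e_j$ involves only words of length at least two, with coefficients at most $\ell^{C|u|}$. Give $\cT_n$ the norm $\sum_u\varrho^{|u|}|\alpha^u|$, where $\varrho=\ell^{-C'}$ is so small that $\|A_j-e_j\|\le\varrho/4n$. The linear map $e_w\mapsto A_w:=A_{w_1}\cdots A_{w_{|w|}}$ is then within $1/2$ of the identity. Inverting it gives $|f(A_w)|\ge\varrho^n/2$ for some $w$.

By independence, $f(A_w)$ is a signed sum of at most $2^n$ terms $\E[f(iT)Z]$. Here $i\le n$, and $Z$ is a product of rescaled increments of distinct blocks, so $\|Z\|_2=1$. Hence $\|f(iT)\|_2\ge\ell^{-Cn}$ for some $i$. The Carbery--Wright inequality \cite{CW} says that a polynomial $F$ of degree $n$ in Gaussian variables satisfies $\mathbb P(|F|\le\delta\|F\|_2)\le Cn\delta^{1/n}$. This gives the claim with probability $3/4$.

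For general increments use Lindeberg's replacement, as in \cite{MOO}, with a smooth cutoff at scale $\ell^{-Cn}$. By Lemma \ref{holder}, each third order remainder has expectation at most $\ell^{Cn}T^{-3/2}$. The total error is $\ell^{Cn}T^{-1/2}=o(1)$.
\end{proof}

\begin{lemma}\label{ac2}
Fix $c>0$, let $m=O(\ell)$, and put $\gamma=\exp(-\ell^{0.51})$. For each power of two $T\in[L^c,L^3]$ there is a set $\mathcal S_T$ of at most $1/\gamma$ integers in $[0,T]$ such that, for every $f\in\cP_m$,
\[
\mathbb P\Big(\max_{t\in\mathcal S_T}|f(t)|\ge\exp(-\ell^{1.51})|f|_T\Big)\ge\gamma .
\]
\end{lemma}
\begin{proof}
Let $j=\lceil\sqrt\ell\rceil$ and let $w$ attain $|f|_T$. Write $w=w'v$ with $|w'|=\min(j,|w|)$. Put $g=D_vf$, so that $|g|_T=T^{-[v]}|f|_T$, attained at $w'$.

Apply Lemma \ref{ac1} at scale $T/M$ to the part of $g$ of degree at most $3j$. That part has $|\cdot|_{T/M}$ norm at least $M^{-j}|g|_T$. Up to time $3jT/M$, the rest of $g$ contributes at most $(\ell^C/M)^{3j/2}|g|_T$ w.o.p. So for some $t=iT/M$ with $i\le3j$, with probability at least $1/3$,
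\[
T^{[v]}|f_v(t)|\ge M^{-2j}|f|_T,\qquad\max_uT^{[u]}|f_u(t)|\le2|f|_T .
\]
The second bound follows from \eqref{taylor}. If $v$ is empty we stop. Otherwise we restart at time $t$, with the functional $f(G_t\,\cdot)$ and the scale $T/M^9$. The new norm is at least $M^{-9m-2j}|f|_T$. By the two bounds, a word attaining it has weight at most $[v]+j/4\le[w]-j/4$.

We therefore stop after $O(\sqrt\ell)$ rounds. All rounds succeed with probability $3^{-O(\sqrt\ell)}$, and the total loss is $M^{O(\ell^{3/2})}$. The final time has the form $\sum_hi_hTM^{-9h-1}$ with $0\le i_h\le3j$, which leaves $(3j+1)^{O(\sqrt\ell)}$ possibilities.
\end{proof}

\begin{theorem}[Bernstein inequality]\label{bern}
Fix $c>0$. Let $N\le L^3$ and $Na^{-m}\ge L^c$. Put
\[
\tau=\tau(N,m)=Na^{-m}\exp(-\ell^{0.99}),\qquad\|f_w\|=\max_{t=0,1,\dots,N}|f_w(t)| .
\]
W.o.p., every $f\in\cP_m$ and every word $w$ satisfy $\|f_w\|\le\tau^{-[w]}\|f\|$.
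\end{theorem}
\begin{proof}
For $0\le k\le m+1$, let $T_k$ be the largest power of two not exceeding $Na^{k-m-1}$. Define $P_\emptyset=1$ and $P_{jw}=(MT_{|w|})^{-[j]}P_w$ for letters $j$. Sums below involve only words of length at most $m$. By \eqref{M},
\begin{equation}\label{prof}
\sum_{u\ne\emptyset}|S_{s,t}^u|P_{uw}\le\tfrac12P_w\qquad\text{if }|t-s|\le T_{|w|}.
\end{equation}
Call $f$ \emph{normalized} if $\|f\|\le1$ and all $|f_w(0)|\le\exp(\ell^3)$. The first two steps prove that the following holds w.o.p.

\medskip\noindent\emph{Claim. Let $n\le m+1$, and let $J\subset[0,N]$ consist of $T_n$ consecutive integers. If $f$ is normalized and $\|f_w\|\le P_w$ for $|w|\ge n$, then $\min_J|f_w|\le\exp(\ell^{1.8})P_w$ for $|w|<n$.}

\medskip\noindent\emph{Step 1: a small net.} Let $s_0=\min J$ and fix a word $v$ of length $k<n$. Consider arrays of numbers $c(u,s)\in P_{uv}\Z$, indexed by $|uv|<n$ and $s\in J\cap(s_0+T_{|uv|}\Z)$. Each array defines adapted processes
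\[
h_u(t)=\sum_{u'}\sum_{s\le t}c(u'u,s)S_{s,t}^{u'} .
\]
The grids are nested, so $h_u$ obeys \eqref{taylor} between consecutive points of its own grid. At time $s$, the entry $c(u,s)$ affects only $h_u(s)$. Given $f$, we can thus choose the entries in order of time so that $|f_{uv}-h_u|\le P_{uv}$ on the grid of $u$. Downward induction on $|u|$, using \eqref{prof}, gives
\begin{equation}\label{net}
|f_{uv}-h_u|\le2P_{uv}\quad\text{on }J.
\end{equation}
The entries are at most $\exp(2\ell^3)P_{uv}$ in size at $s_0$, and at most $3P_{uv}$ later. There are $\sum_{i<n-k}a^iT_n/T_{k+i}\le C\ell T_n/T_k$ entries. So the array belongs to a deterministic family of size $\exp(C\ell^4T_n/T_k)$.

\medskip\noindent\emph{Step 2: many trials.} Let $\Gamma$ be a power of two comparable to $\exp(\ell^{0.77})$, and put $T=T_k/\Gamma$. Fix an array, a word $u$ and $\lambda>0$. Call $s\in J$ a \emph{trial} if $|h_u(s)|\ge\lambda$ and $(s,s+T]$ misses $s_0+T_k\Z$. The trial \emph{succeeds} if $|h_\emptyset|\ge\lambda':=\exp(-\ell^{1.51})T^{[u]}\lambda$ somewhere on $s+\mathcal S_T$. By Lemma \ref{ac2}, this has conditional probability at least $\gamma$ given the past.

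Within a residue class modulo $T$, let $Y$ count the trials and $Y'$ the successes so far. Then $\exp(\gamma Y/2-Y')$ is a supermartingale. So $Y'\ge\gamma Y/2-\ell^5T_n/T_k$, except with probability $\exp(-\ell^5T_n/T_k)$. Sum over the classes, and note that one time serves at most $1/\gamma$ trials. Writing $\dens$ for density in $J$, we get
\[
\dens\{|h_\emptyset|\ge\lambda'\}\ge\tfrac12\gamma^2\dens\{|h_u|\ge\lambda\}-2\ell^5/\Gamma .
\]
The failure probability allows a union bound over the net and over polynomially many choices of $n,J,u,v,\lambda$.

Put $j=\lceil\ell^{0.75}\rceil$ and $\Delta=\exp(\ell^{1.53})$. For $|u|\le j$ we have $T^{[u]}P_{uv}\ge(2Ma^j\Gamma)^{-j}P_v$. Take $\lambda=(\Delta^i-2)P_{uv}$ for $1\le i\le\ell$. With \eqref{net} we obtain, for all $f$ as in the claim,
\[
\dens\{|f_v|\ge\Delta^{i-1}P_v\}\ge\tfrac12\gamma^2\dens\{|f_{uv}|\ge\Delta^iP_{uv}\}-2\ell^5/\Gamma .
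\]
Let $q=\lceil m/j\rceil=O(\ell^{0.25})$, and suppose $|f_w|\ge\Delta^{q+1}P_w$ throughout $J$. Remove the letters of $w$ from the left, at most $j$ at a time. Then $|f|\ge\Delta$ on a set of density at least $(\gamma^2/2)^q-4\ell^5/\Gamma>0$. This contradicts $\|f\|\le1$ and proves the claim.

\medskip\noindent\emph{Step 3: from one time to all times.} Suppose that all normalized $f$ satisfy $\|f_w\|\le AP_w$ for $|w|\ge n$, where $A\ge1$. This is true for $n=m+1$ and $A=1$. Put $j'=\lceil\ell^{0.9}\rceil$ and $B_k=A\exp(\ell^{1.8})(2a^{j'})^{(n-k)_+}$. We show by downward induction that $\|f_w\|\le B_kP_w$ when $n-j'\le|w|=k<n$.

Given $t$, the claim applied to $f/A$ provides $s$ with $|t-s|\le T_n$ and $|f_w(s)|\le B_kP_w/2$. Moreover
\[
|S_{s,t}^u|P_{uw}\le(R/M)^{[u]}(2a^{j'})^{\min(|u|,n-k)}P_w .
\]
So the other terms of \eqref{taylor} add up to at most $B_kP_w/2$, as required. We have lowered $n$ by $j'$ at the cost of a factor $\exp(C\ell^{1.8})$. After $O(\ell^{0.1})$ repetitions, $\|f_w\|\le\exp(C\ell^{1.9})P_w$ for all $w$. In particular, the constraint $|f_w(0)|\le\exp(\ell^3)$ is never attained. By homogeneity, every $f\in\cP_m$ satisfies
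\begin{equation}\label{crude}
\|f_w\|\le\exp(C\ell^{1.9})\,T_0^{-[w]}\|f\| .
\end{equation}

\medskip\noindent\emph{Step 4: removing the prefactor.} We interpolate, in the spirit of the pathwise Norris lemma \cite{HP}. W.o.p., for every integer interval $I\subset[0,N]$ of length $T\ge L^{c/2}$, every $s\in I$ and every $g\in\cP_2$,
\[
\max_{t\in I}|g(S_{s,t})|\ge\ell^{-C}|g|_T .
\]
Indeed, moving the base point within $I$ changes $|g|_T$ by a factor at most $\ell^C$, so we may take $s=\min I$. For fixed $g$, apply Lemma \ref{ac1} on $\lfloor\ell^2\rfloor$ successive subintervals. Then take a union bound over a net of polylogarithmic size.

Let $\beta_k=\max_{[w]=k/2}\|f_w\|$, with $\beta_k=0$ for $k<0$. Apply the last display to the terms with $[u]\le1$ in the expansion \eqref{taylor} of $f_v$, where $v$ is $w$ without its first letter. For $k\ge1$ this gives
\begin{equation}\label{interp}
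\beta_k\le\sum_{i\ne0}\ell^{C|i|}T^{i/2}\beta_{k+i}.
\end{equation}
Put $k_0=\lceil\ell^{0.95}\rceil$, $\lambda_k=T_0^{-1/2}M^{k_0+(k_0-k)_+}$ and $W_k=\lambda_0\cdots\lambda_{k-1}$. For $f\ne0$, let $k$ maximize $\beta_k/W_k$. By \eqref{crude}, $k\le k_0$. If $k\ge1$, take $T=\lfloor(\lambda_{k-1}\lambda_k)^{-1}\rfloor$. Then $T^{i/2}\beta_{k+i}\le(4/M)^{|i|/2}\beta_k$, which contradicts \eqref{interp}. Hence the maximum is at $0$, and $\beta_k\le\lambda_0^k\beta_0\le\tau^{-k/2}\beta_0$ for all $k$.
\end{proof}

By \eqref{taylor} and \eqref{M}, the theorem implies, for integer $s\in[0,N]$,
\begin{equation}\label{slow}
|f(t)-f(s)|\le\tfrac12\|f\|\qquad\text{if }|t-s|\le\tau/M .
\end{equation}

\section{What the truncated signature forgets}
Let $\mathfrak n$ be the space of Lie elements of $\cT_m$ with no $e_0$ term. With $\ad_w=\ad_{e_{w_1}}\cdots\ad_{e_{w_{|w|}}}$, a form of Dynkin's formula reads
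\begin{equation}\label{dynkin}
\xi=\sum_w\sum_{j\ge1}\frac{\xi^{wj}}{\#\{\text{nonzero letters of }wj\}}\,\ad_we_j,\qquad\xi\in\mathfrak n .
\end{equation}
Indeed, the linear map $e_{wj}\mapsto1_{j\ge1}\ad_we_j$ is a derivation on Lie elements. On the generators it agrees with the derivation that counts nonzero letters.

Following \cite{BC}, write each increment law as a mixture with a smooth component, whose density is a translate and dilate of a multiple of $\exp(-1/(1-|x|^2))1_{|x|<1}$. Call an increment \emph{smooth} if it is drawn from this component.

\begin{lemma}[Almost invariance]\label{inv}
In the setting of Theorem \ref{bern}, let $\xi\in\mathfrak n$ and $\eta=\sum_u\tau^{-[u]}|\xi^u|$. In $\cT_m$, the laws of $G_Ne^\xi$ and of $e^\xi G_N$ are within $L^7\eta$ of the law of $G_N$ in total variation, up to a negligible error that does not depend on $\xi$.
\end{lemma}
\begin{proof}
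Condition on which increments are smooth and on the values of the others. Let $J$ be the matrix with columns
\[
\frac{\partial G_N}{\partial x_i^j}G_N^{-1}=\int_{i-1}^i\Ad_{G_t}e_j\,dt\in\mathfrak n,\qquad x_i\text{ smooth}.
\]
For $\lambda\in\mathfrak n^*$, the function $f^j(t)=\lambda(\Ad_{G_t}e_j)$ comes from an element of $\cP_m$, and $f_w^j(t)=\lambda(\Ad_{G_t}\ad_we_j)$. W.o.p.\ any $\ell^2$ consecutive increments include a smooth one. Then Theorem \ref{bern}, \eqref{dynkin} and \eqref{slow} give, for all $\lambda$ and $\xi$,
\[
|\lambda(\Ad_{G_N}\xi)|\le\eta\max_j\|f^j\|\le2\eta\,|J^{\mathsf T}\lambda| .
\]
So w.o.p.\ we are in the set $\Omega$ where $JJ^{\mathsf T}$ is invertible and $h=J^{\mathsf T}(JJ^{\mathsf T})^{-1}\Ad_{G_N}\xi$ has norm at most $2\eta$. There $h\cdot\nabla G_N=G_N\xi$. For smooth $\phi$ with $|\phi|\le1$,
\[
\frac d{ds}\E\big[1_\Omega\,\phi(G_Ne^{s\xi})\big]=\E\big[1_\Omega\,h\cdot\nabla\{\phi(G_Ne^{s\xi})\}\big].
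\]
The vector $h$ is a rational function of the smooth increments, of degree $O(m\dim\mathfrak n)=O(\ell L^3)$. On each coordinate line, every component of $1_\Omega h$ therefore has $O(\ell L^3)$ monotone pieces, and total variation $O(\ell L^3\eta)$. Integrating by parts in each of the at most $dL^3$ coordinates bounds the derivative by $L^7\eta$. Now integrate over $s\in[0,1]$. Reversing words and the order of the increments gives the statement for $e^\xi G_N$.
\end{proof}

\begin{lemma}[One block]\label{hell}
Fix $r\ge1$, $p\ge3$ and $c,\delta>0$. Suppose that $\mu$ and $\nu$ have the same moments of order less than $p$, and let $L^c\le B\le L$. The squared Hellinger distance between the laws of $G_B\in\cT_r$ under $\mu$ and under $\nu$ is at most $B^{2-p}L^\delta$.
\end{lemma}
\begin{proof}
We may assume $\delta<c$. Work in $\cT_r$, and rescale time by $B$ and space by $\sqrt B$. We first derive an integration by parts formula, by the method of \cite{BC}.

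Let $G$ be the signature of a random stream of length $N\in[B/3,B]$. Split its increments into $L^{o(1)}$ consecutive groups $I$, each of length about $\tau(N,r)/2M$. Put
\[
\partial_{I,j}=B^{-1/2}\sum_{i\in I,\ x_i\text{ smooth}}\partial/\partial x_i^j ,
\]
and let $J$ have columns $(\partial_{I,j}G)G^{-1}$. The $\ad_we_j$ span $\mathfrak n$, so Theorem \ref{bern} gives $\max_j\|f^j\|\ge L^{-o(1)}$ for all unit $\lambda$, with $f^j$ as above. W.o.p.\ a fixed proportion of each group is smooth. So \eqref{slow} gives $\det JJ^{\mathsf T}\ge L^{-o(1)}$ w.o.p.

Let $\chi$ be a smooth cutoff of $\det JJ^{\mathsf T}$ at this scale, equal to $1$ w.o.p. On its support, the left-invariant derivative along $\xi\in\mathfrak n$ is the combination of the $\partial_{I,j}$ with coefficients $J^{\mathsf T}(JJ^{\mathsf T})^{-1}\Ad_G\xi$. Iterated $\partial_{I,j}$-derivatives of $G$ have all moments $L^{o(1)}$, by Lemma \ref{holder}. Those of the logarithm of the joint smooth density have bounded moments, the first derivatives being normalized sums of independent centred variables. So for any fixed product $V$ of left-invariant derivatives along $\mathfrak n$, integration by parts gives
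\[
\E[\chi\,V\phi(G)]=\E[\phi(G)H_V],\qquad\|H_V\|_k\le L^{o(1)}\ \text{for each fixed }k.
\]
If $0\le\phi\le1$, this is at most $L^{\delta/4}\E\phi(G)$ in absolute value, up to a negligible term.

Now replace $\mu$ by $\nu$ one increment at a time. Let $\psi_i$ be the expectation of $\phi(G_B)$ after $i$ replacements. Let $\psi_i^0$ be the same expectation with the $i$-th increment set to zero. As a function of that increment $x$, the signature is $G\exp(e_0/B+x/\sqrt B)G'$. By symmetry, assume that $G$ is the longer factor. A derivative of order $k$ in $x$ is a combination of left-invariant derivatives in $G$ along $\mathfrak n$, with coefficients $O(B^{-k/2}(1+|x|)^C)$.

Insert $\chi$ and expand in $x$ to a large fixed order. The terms of order less than $p$ have the same mean under $\mu$ and $\nu$. Hence
\[
|\psi_i-\psi_{i-1}|\le CB^{-p/2}L^{\delta/4}\psi_i^0+L^{-p},\qquad|\psi_{i-1}-\psi_i^0|\le\tfrac12\psi_i^0+L^{-p}.
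\]
By Gronwall's inequality, $|\psi_B-\psi_0|\le\sigma\psi_0+CL^{1-p}$, where $\sigma=CB^{1-p/2}L^{\delta/4}$. This extends to measurable $\phi$. Let $F,F'$ be the densities of the two laws with respect to a common measure. Testing on the sets $\{\pm(F'-F)>2\sigma F\}$ shows that $\int|F-F'|$ over them is $O(L^{1-p})$. Elsewhere $(\sqrt F-\sqrt{F'})^2\le4\sigma^2F$.
\end{proof}

Write $\mathsf P_{m,L}^\mu$ for the law of $G_L\in\cT_m$ when the increments are independent with law $\mu$.

\begin{theorem}\label{forget}
For each $\varepsilon>0$ there is $r$ with the following property. Cut $[0,L]$ into integer blocks of length at most $L^{1-\varepsilon}a^{-m}$. Let $\mathsf B^\mu$ be the joint law under $\mu$ of the signatures of degree $r$ of the blocks. Then
\[
\TV(\mathsf P_{m,L}^\mu,\mathsf P_{m,L}^\nu)\le2\,\TV(\mathsf B^\mu,\mathsf B^\nu)+o(1).
\]
\end{theorem}
\begin{proof}
Let $g$ be a block signature and define $\bar g$ as in Lemma \ref{bar}. Let $G$ be the signature of a random stream of length between $L/3$ and $L$, and let $Y$ be a random group element, with $G$ independent of $(g,Y)$. By Lemmas \ref{bar}, \ref{holder} and \ref{inv}, the laws of $GgY$ and $G\bar gY$ differ by at most $L^{7-\varepsilon r/4}$. Choose $r$ so that this is at most $L^{-2}$.

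Start with all blocks drawn from $\mu$. In the right half of the stream, replace each $g$ by $\bar g$, working from right to left. Then change the law of all these $\bar g$ at once from $\mu$ to $\nu$. This costs at most $\TV(\mathsf B^\mu,\mathsf B^\nu)$. Then restore the full block signatures, working from left to right. At each single replacement, everything to the left is the signature of a random stream, so the preceding bound applies. The mirror image of this procedure converts the left half.
\end{proof}

\section{What the truncated signature retains}
We now build functionals of nearly optimal degree that are concentrated near one point of the stream. They are tensors, which we contract with one random vector at a time. This device comes from the smoothed analysis of tensor decompositions \cite{BCMV}. Here it is interleaved with constraints at different time scales.

\begin{lemma}\label{rank}
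Let $U\subset\R^N\otimes\R^D$ have dimension at least $cND$, let $\eta$ be uniform on $[-1,1]^D$, and let $0<\delta<1$. With probability at least $1-N\delta$, contraction with $\eta$ is bounded below by $c\delta^2/(2\sqrt D)$ on a subspace of $U$ of dimension at least $cN/4$.
\end{lemma}
\begin{proof}
The contraction is $\sum_k\eta_kA_k$, where $\sum_kA_k^{\mathsf T}A_k$ is the identity on $U$. Some $A_k^{\mathsf T}A_k$ has trace at least $cN$. So $A_k$ has $N'=\lceil cN/2\rceil$ singular values at least $\sqrt{c/2}$. Compress the contraction to the corresponding singular subspaces. Its determinant is a polynomial of degree $N'$ in $\eta_k$, with leading coefficient at least $(c/2)^{N'/2}$. With probability at least $1-N\delta$, no root is within $\delta$ of $\eta_k$. The singular values of the compression then have geometric mean at least $\delta\sqrt{c/2}$. All are at most $\sqrt D$, so half of them are at least $c\delta^2/(2\sqrt D)$.
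\end{proof}

Fix a large integer $n$, and put
\[
r=\lceil n^{-1}\log_aL\rceil,\qquad b=a^r,\qquad\kappa=\frac{d+2}{2a},\qquad Q=b^{\kappa r}.
\]
Here $\kappa$ is the mean weight of a letter. We have $L\le b^n\le a^nL$, and $\log Q$ is of order $\ell^2$. For group-like $g,h$ define
\[
\dist(g,h)=\max_{1\le|u|\le r}|(g^{-1}h)^u|^{1/[u]} .
\]
Its square root is symmetric and satisfies the triangle inequality, and $\dist(G_s,G_t)\le R|t-s|$. Call $h$ \emph{$y$-close} to $g$ if $\dist(g,h)\le4Mb^y$.

\begin{lemma}[Localization]\label{loc}
Fix integers $y\ge0$ and $2\le z_1\le\dots\le z_q$, with $q\le2n$ and $y+z_q\le2n$. W.o.p., for each integer $t_0\in[0,L]$ there is $f\in\cP_{qr}$ with $f(G_{t_0})=1$ such that, for all group-like $h$ and integers $0\le z\le2n-y$:
\begin{enumerate}
\item[(a)] If $h$ is $(y+z)$-close to $G_{t_0}$, then $\log_Q|f(h)|\le8n+\sum_i(z-z_i)_+$. If also $z\le z_1-3$, then $\frac12\le f(h)\le2$.
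\item[(b)] If $h$ is $y$-close to $G_t$ and $b^{y+z-1}\le|t-t_0|\le b^{y+z}$, then
\[
\log_Q|f(h)|\le8n+\tfrac12z^2-\sum_{i:\,z_i<z}z_i .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat one $t_0$.

\medskip\noindent\emph{Step 1: the form of $f$.} Call a word of length $r$ \emph{typical} if each prefix $u$ has $|[u]-\kappa|u||\le r^{2/3}$. By Hoeffding's inequality, only $o(b/r)$ words are not typical. By Witt's formula, the Lie elements of degree $r$ have dimension $(1+o(1))b/r$. So we can choose mutually orthogonal spaces $\mathfrak z_1,\dots,\mathfrak z_q$ of Lie elements supported on typical words, each of dimension $D=\lfloor b/(2qr)\rfloor$. Let $\pi_i$ be the orthogonal projection onto $\mathfrak z_i\cong\R^D$.

Take $\eta_i$ uniform in the cube $[-1,1]^D$ of $\mathfrak z_i$, independent of each other and of the stream. Put $s_i=Q^{y+z_i-2}$ and $\xi_i=s_i\eta_i$. For $\Theta\in\mathfrak z_1\otimes\dots\otimes\mathfrak z_q$ define
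\[
\zeta(h)=G_{t_0}^{-1}h+\sum_i\xi_i\in\cT_r,\qquad f(h)=\Big\langle\Theta,\ \bigotimes_{i=1}^qs_i^{-1}\pi_i\zeta(h)\Big\rangle .
\]
Then $f\in\cP_{qr}$ and $f(G_{t_0})=\langle\Theta,\bigotimes_i\eta_i\rangle$. The $\xi_i$ are of top degree in $\cT_r$, so adding $\xi_i$ to a group element is the same as multiplying it by the central element $e^{\xi_i}$. In particular, $D_wf(h)$ is a linear form in $\Theta$ that depends only on $\zeta(h)$.

\medskip\noindent\emph{Step 2: constraints.} For each $z$ let $i=\#\{j:z_j<z\}$, and put $y_k=y+(z+k-i+1)_+$ for $1\le k<i$. Choose a $b^{y_k}$-dense grid of $O(b^{y+z-y_k})$ points in the set $b^{y+z-1}\le|t-t_0|\le b^{y+z}$. We require
\begin{equation}\label{constr}
f_w(t)=0\quad\text{for $|w|<kr$ and $t$ in the $k$-th grid}.
\end{equation}
Call these constraints of \emph{stage $i$}. There are $O(b^{i-1})=o(D^i)$ of them, and none of stage $0$ or $1$.

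Place consecutive intervals $I_1^+,\dots,I_q^+$ to the right of $t_0$, with $|I_j^+|=\lfloor b^{y+z_j}/q\rfloor$. Let $I_j^-$ be their mirror images, and let $\alpha_j^\pm\in\cT_r$ be the signatures on these intervals. Let $\mathcal G_i$ be generated by
\[
\alpha_j^++\xi_j\ \text{ and }\ \alpha_j^--\xi_j\quad(j\le i),\qquad\xi_j\quad(j>i),
\]
and the increments outside $\bigcup_{j\le i}I_j^\pm$. Then $\mathcal G_q\subset\dots\subset\mathcal G_0$. By Chen's identity and centrality, $\zeta(G_t)$ is $\mathcal G_i$-measurable when $|t-t_0|\ge b^{y+z_i}$. Hence so are the constraints of stage $i$.

For typical $u$ we have $\tau(|I_i^\pm|,r)^{[u]}=Q^{y+z_i-1+o(1)}$. By Lemma \ref{inv}, the law of $(\xi_i,\alpha_i^++\xi_i,\alpha_i^--\xi_i)$ therefore differs negligibly from that of $(\xi_i,\alpha_i^+,\alpha_i^-)$. So $\eta_i$ is independent of $\mathcal G_i$, up to a negligible error in total variation.

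We construct $\mathcal G_i$-measurable spaces $\mathcal H_i$ of tensors, for $i=q,\dots,0$, such that w.o.p.:
\begin{itemize}
\item $\dim\mathcal H_i\ge c_iD^i$ for a constant $c_i>0$;
\item all constraints of stage at least $i$ hold on $\mathcal H_i$;
\item contraction with $\eta_{i+1},\dots,\eta_q$ is bounded below by $\exp(-C\ell^{3/2})$ on $\mathcal H_i$.
\end{itemize}
For $i=q$, just impose the constraints. To pass from $i$ to $i-1$, apply Lemma \ref{rank} to the contracted image of $\mathcal H_i$, with $\eta=\eta_i$ and $\delta=\exp(-\ell^{3/2})$. Pull back the resulting subspace and impose the constraints of stage $i-1$. A nonzero element of $\mathcal H_0$, suitably scaled, is a tensor $\Theta$ that satisfies \eqref{constr}, with $f(G_{t_0})=1$ and $|\Theta|\le Q^{o(1)}$.

\medskip\noindent\emph{Step 3: estimates.} Write $|D^jf|=\max_{|w|=j}|D_wf|$ and $Y=\sum_j(z-z_j+2)_+$. Suppose $\dist(G_{t_0},h)\le16Mb^{y+z}$. Then
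\[
|\pi_i(G_{t_0}^{-1}h\,e_u)|\le b^{\kappa(y+z)(r-|u|)}Q^{o(1)} ,
\]
because only prefixes of typical words contribute. The Leibniz rule gives
\begin{equation}\label{ball}
|D^jf(h)|\le Q^{Y+o(1)}\,b^{-\kappa(y+z)j}.
\end{equation}
If $z\le z_1-3$, each vector $s_i^{-1}\pi_i\zeta(h)$ is within $Q^{-1+o(1)}$ of $\eta_i$. These two facts prove (a).

The functional $f$ is a left translate of a combination of shuffles of $q$ typical words. Any consecutive subword $u$ of such a shuffle has $[u]=\kappa|u|+o(\ell)$. Also, the $D_wf$ depend only on levels up to $r$, so in Taylor's formula we may replace $g^{-1}h$ by $\overline{g^{-1}h}$. With Lemma \ref{bar} we get
\begin{equation}\label{tay2}
|D^jf(h)|\le Q^{o(1)}\max_{j'\ge j}b^{\kappa y_k(j'-j)}|D^{j'}f(g)|\qquad\text{if }\dist(g,h)\le16Mb^{y_k}.
\end{equation}

Fix $z$ and let $i$ be as in Step 2. Put $A_j=Q^Yb^{-\kappa(y+z)j}$ for $j\ge(i-1)r$, and $A_j=b^{\kappa y_k}A_{j+1}$ for $(k-1)r\le j<kr$ and $1\le k<i$. We claim that $|D^jf(h)|\le Q^{o(1)}A_j$ for all $h$ as in (b). For $j\ge(i-1)r$ this is \eqref{ball}. For $k=i-1,\dots,1$ in turn, apply \eqref{tay2} from the nearest point of the $k$-th grid. By \eqref{constr}, only the orders $j'\ge kr$ contribute, and these are already bounded. Since $y_k\le y_{k+1}\le\dots\le y+z$, we have $b^{\kappa y_k(j'-j)}A_{j'}\le A_j$, and the claim follows. Finally,
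\[
\log_QA_0=Y-\sum_{j=0}^{i-2}\min(z,j)\le\Big(2q+iz-\sum_{z_j<z}z_j\Big)-(i-1)z+\frac{z(z+1)}2 ,
\]
which proves (b).
\end{proof}

\begin{theorem}\label{retain}
Fix $\varepsilon>0$ and let $a^m\le L$. There are $c>0$ and a set $\Omega_L\subset(\R^d)^L$, of overwhelming probability under both $\mu^{\otimes L}$ and $\nu^{\otimes L}$, with the following property. If two streams in $\Omega_L$ have $G_L=G'_L$ in $\cT_m$, then
\[
|(G_t^{-1}G'_t)^u|\le(L^{1+\varepsilon}a^{-m})^{[u]}\qquad\text{for all }t\in[0,L]\text{ and }|u|\le c\log L .
\]
\end{theorem}
\begin{proof}
Let $\Omega_L$ consist of the streams for which, with positive probability over the extension to $\Z$, we have \eqref{M}, $16R\le M$ and the conclusion of Lemma \ref{loc} for all its finitely many parameters. Put $k=\lceil\sqrt n\rceil$. Consider the statement
\begin{equation}\label{agree}
\dist(G_t,G'_t)\le Mb^y\qquad\text{for all }t\in[0,L].
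\end{equation}
It holds for $y=n$. Assume it for some $y\in[2k,n]$. We deduce it for $y-1$, provided $m$ is large enough, by a positivity argument of Chebyshev--Markov type.

Fix an integer $t_0\in[0,L]$. Take three functionals from Lemma \ref{loc}:
\begin{itemize}
\item $F_0$, with parameter $y$, where the $z_i$ consist of each integer in $[2k,n-y]$ once, together with $600k$ copies of each number $2^jk\le n$, $j\ge1$;
\item $F_1$, with parameter $y$, where the $z_i$ are $100k$ copies of $k$;
\item $F_2$, with parameter $y-2k$, where the $z_i$ are $24k$ copies of $k$.
\end{itemize}
Put
\[
\rho(h)=\sum_{1\le|u|\le r}b^{-2(y-1)[u]}\big((G_{t_0}^{-1}h)^u\big)^2,\qquad\Psi=F_0F_1^2F_2^2\,(1-\rho).
\]
The degree of $\Psi$ is at most $r(n-y+C\sqrt n\log n)$, with $C$ absolute. If this is less than $m$, then
\begin{equation}\label{equal}
\int_0^L\Psi(G_t)\,dt=\int_0^L\Psi(G'_t)\,dt .
\end{equation}

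Along both streams $1+\rho\le Q^{5k^2}$. By \eqref{agree} and Lemma \ref{loc}, we have the following upper bounds for logarithms to base $Q$. In the first row, $b^{y+z-1}<|t-t_0|\le b^{y+z}$ with $2k<z\le n-y$.
\[
\begin{array}{l|l|ccc}
|t-t_0|&\text{valid at}&|F_0|&|F_1|&|F_2|\\\hline
(b^{y+2k},L]&G_t,\ G'_t&11k^2-300kz&8k^2+100kz&8k^2+36kz\\
(b^{y+k},b^{y+2k}]&G_t,\ G'_t&8k^2&-90k^2&80k^2\\
(b^{y-k},b^{y+k}]&G_t&o(1)&8k^2&-11k^2
\end{array}
\]
In each row it follows that $|\Psi|\le1/Q$. Moreover, $F_0>0$ along both streams when $|t-t_0|\le b^{y+k}$.

For $|t-t_0|\le b^{y-k}$ we have $\rho(G_t)\le1/2$, so $\Psi(G_t)\ge0$. On a unit interval with endpoint $t_0$, $\Psi(G_t)$ is a polynomial of degree at most $m$ that equals $1$ at $t_0$. By Markov's inequality for polynomials, its integral there is at least $1/(4m^2)$. So both sides of \eqref{equal} exceed $L/Q$.

By the first two rows, there is then a $t$ with $|t-t_0|\le b^{y+k}$ and $\Psi(G'_t)>0$. This forces $\rho(G'_t)<1$, so $\dist(G_{t_0},G'_t)\le b^{y-1}$. The time coordinate gives $|t-t_0|\le b^{y-1}$. By the triangle inequality, $\dist(G_s,G'_s)\le Mb^{y-1}$ for $|s-t_0|\le1$. As $t_0$ was arbitrary, \eqref{agree} holds for $y-1$.

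We may continue until $y<2k$ or $r(n-y+C\sqrt n\log n)\ge m$. If $n$ was fixed large enough in terms of $\varepsilon$, then $Mb^y\le L^{1+\varepsilon}a^{-m}$ in either case.
\end{proof}

\section{Classification of random walks}
\subsection{The threshold for the $p$-th moment}
For two equally likely classes, the least error of a classifier is $(1-\TV)/2$, where $\TV$ is the distance between the two laws of the features.

\begin{theorem}[Sharp threshold]\label{main}
Let $d\ge1$ and $p\ge3$. Let $\mu,\nu$ be admissible laws on $\R^d$ with the same moments of order less than $p$ and some different moment of order $p$. Put $\theta=\frac{p-2}{p-1}$. For every $\varepsilon>0$, as $L\to\infty$,
\[
\TV(\mathsf P_{m,L}^\mu,\mathsf P_{m,L}^\nu)\longrightarrow
\begin{cases}
0&\text{if }m\le(\theta-\varepsilon)\log_{d+1}L,\\
1&\text{if }m\ge(\theta+\varepsilon)\log_{d+1}L.
\end{cases}
\]
\end{theorem}
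\begin{proof}
The distance is nondecreasing in $m$. So we may take $\varepsilon$ small and $a^m$ comparable to $L^{\theta\mp\varepsilon}$. Note that $1-\theta=1/(p-1)$.

\medskip\noindent\emph{Below the threshold.} Use blocks of length comparable to $B=L^{1-\theta+\varepsilon/2}$. Theorem \ref{forget} applies with $\varepsilon/3$ in place of $\varepsilon$. Squared Hellinger distance is subadditive over independent blocks. So by Lemma \ref{hell}, its value between $\mathsf B^\mu$ and $\mathsf B^\nu$ is
\[
O\big((L/B)\,B^{2-p}L^{\varepsilon/2}\big)=O\big(L^{-(p-2)\varepsilon/2}\big).
\]
Hence $\TV(\mathsf B^\mu,\mathsf B^\nu)\to0$, and the first assertion follows.

\medskip\noindent\emph{Above the threshold.} Choose $v\in\R^d$ such that the $p$-th moments of $v\cdot x$ differ, and a nonzero smooth $\varphi\ge0$ with compact support in $(0,1)$. Put $B=\lfloor L^{1-\theta-\varepsilon/2}\rfloor$, $N=\lfloor L/B\rfloor$, and
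\[
Y_j=B^{-1/2}\int\varphi(t/B-j)\,v\cdot dX_t,\qquad Z=\frac1N\sum_{j=0}^{N-1}Y_j^p .
\]
The $Y_j$ are independent and identically distributed, with bounded moments. Their cumulants of order less than $p$ agree under $\mu$ and $\nu$, and their $p$-th cumulants differ by an amount of order $B^{1-p/2}$. The two means of $Z$ differ by that same amount. The standard deviation of $Z$ is $O(\sqrt{B/L})=o(B^{1-p/2})$.

Take $\Omega_L$ from Theorem \ref{retain}, with $\varepsilon/4$ in place of $\varepsilon$. By Chebyshev's inequality there are compact sets $A_\mu,A_\nu\subset\Omega_L$, of probability $1-o(1)$ under the respective laws, on which all $|Y_j|\le L$, and between which the values of $Z$ differ by at least $cB^{1-p/2}$.

Suppose that a stream $X$ in $A_\mu$ and a stream $X'$ in $A_\nu$ have the same signature of degree $m$. Computing modulo words with two nonzero letters gives
\[
(G_t^{-1}G'_t)^{i0\cdots0}=\int_0^t\frac{(t-s)^k}{k!}\,d(X'-X)_s^i ,
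\]
where $i\ge1$ and the word has $k$ zeros. By Theorem \ref{retain}, this is at most $T^{k+1/2}$ in absolute value, where $T=L^{1+\varepsilon/4}a^{-m}\le CBL^{-\varepsilon/4}$. Integrating by parts $k+1$ times gives $|Y_j-Y'_j|\le C_k(T/B)^{k+1/2}$ for every fixed $k$. So $|Z-Z'|$ is negligible, a contradiction.

The signatures of $A_\mu$ and of $A_\nu$ therefore form disjoint compact sets, and the second assertion follows.
\end{proof}

The theorem concerns the information in the exact signature. We do not claim that the classifier above the threshold is efficient to compute, and we do not determine the behaviour when $m=(\theta+o(1))\log_{d+1}L$.

\subsection{Toy example}
\begin{example}
In \cite[Section 6.2]{Ni}, one walk has increments uniform on $\{\pm1\}^3$, and the other has increments uniform on the four points with $x^1x^2x^3=1$. Add independent isotropic Gaussian noise of any fixed positive variance to the increments. Which degree is needed to classify the walks?
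\end{example}
After a common rescaling both laws are admissible, with $d=3$ and $p=3$. With the lead-lag transformation, degree $3$ suffices as $L\to\infty$: apply \cite[Theorem 4.1]{Ni} to the sum of the three coordinates and use the law of large numbers. With time augmentation, Theorem \ref{main} shows that degree $(\frac14+o(1))\log_2L$ is necessary and sufficient, that is, $L^{1/2+o(1)}$ features. The necessity also holds for the signature of $X$ alone, which is a function of the time-augmented one.

\begin{thebibliography}{99}
\bibitem{BC} V. Bally and L. Caramellino, Total variation distance between stochastic polynomials and invariance principles, \emph{Ann. Probab.} 47 (2019).
\bibitem{BB} T. B\'enard and E. Breuillard, Local limit theorems for random walks on nilpotent Lie groups, arXiv:2304.14551.
\bibitem{BCMV} A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan, Smoothed analysis of tensor decompositions, \emph{Proc. STOC} (2014).
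\bibitem{BFH} E. Breuillard, P. Friz and M. Huesmann, From random walks to rough paths, \emph{Proc. Amer. Math. Soc.} 137 (2009).
\bibitem{CW} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001).
\bibitem{CL} J. Chang and T. Lyons, Insertion algorithm for inverting the signature of a path, arXiv:1907.08423.
\bibitem{FHL} G. Flint, B. Hambly and T. Lyons, Discretely sampled signals and the rough Hoff process, \emph{Stochastic Process. Appl.} 126 (2016).
\bibitem{HP} M. Hairer and N. Pillai, Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths, \emph{Ann. Probab.} 41 (2013).
\bibitem{Hough} R. Hough, The local limit theorem on nilpotent Lie groups, arXiv:1801.02530.
\bibitem{LCL} T. Lyons, M. Caruana and T. L\'evy, \emph{Differential Equations Driven by Rough Paths}, Lecture Notes in Math. 1908, Springer, 2007.
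\bibitem{LX} T. Lyons and W. Xu, Inverting the signature of a path, arXiv:1406.7833.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, \emph{Ann. of Math.} 171 (2010).
\bibitem{Ni} H. Ni, A multi-dimensional stream and its signature representation, arXiv:1509.03346.
\end{thebibliography}
\end{document}
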